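\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\kb}{\overline{k}}
\newcommand{\bb}{\overline{\beta}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\od}{\mathrm{o}}
\newcommand{\ev}{\mathrm{e}}

\begin{document}
\title{Slow Synaptic Depression Makes Graceful Decay Fragile:\\
Escape, Lifetime and Pinning in Continuous Attractors on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short-term depression (STD) has been credited with two roles in continuous attractor neural networks. It lets a bump of activity fade gracefully on the slow time scale $\tau_d$ of depression, and it makes the bump mobile. We ask whether these roles are compatible, since a bump that moves leaves its depleted synapses behind. We analyze the full equations of the Gaussian network on the infinite line after a brief stimulus, when $\tau_d$ is long compared with the signaling time $\tau_s$. For any fixed subcritical inhibition $\kb<1$ and any fixed rescaled depression strength, we prove that an asymmetry exponentially small in $\tau_d/\tau_s$ suffices to make the bump escape and stay active forever. The depression strength that guarantees silence is therefore of order $\tau_d/\tau_s$, although static bumps disappear at a strength of order one. For $\kb$ close to $1$, we determine the leading exponent of the asymmetry that separates fading from escape. In this regime, a memory that fades in place despite a small asymmetry $\eta$ lasts at most $7\tau_s\ln(1/\eta)/(1-\kb)$, a bound that does not contain $\tau_d$. In contrast, a slowly facilitating network with $\kb$ slightly above $1$, started with a facilitated bump, fades in place on the slow time scale, with a tolerance to asymmetry that does not shrink as the synapses become slower.
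\end{abstract}

\section{Introduction}

The efficacy of a cortical synapse depends on its recent use. Short-term depression (STD) weakens an active synapse and short-term facilitation (STF) strengthens it. Both relax far more slowly than the synaptic current (Tsodyks, Pawelzik, and Markram 1998). This separation of time scales suggests a way to build a sensory memory, which must outlast the stimulus and then disappear without being erased from outside.

Fung, Wong, Wang, and Wu (2010, 2012) developed this idea for continuous attractor neural networks (CANNs). They found that a stimulated bump can remain on a plateau while it depletes its synapses, and then collapse. They explained the plateau by the slow passage of a symmetric bump toward a fold, which takes a time of the order of the depression time constant $\tau_d$. They also found that STD destabilizes the position of a static bump, increasingly so as $\tau_d$ grows relative to the signaling time $\tau_s$. They called these two effects gracefulness and mobility.

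Both effects come from the same patch of depleted synapses, and they compete. The bump collapses if it stays on the patch, but the patch pushes it away. In the present study we ask how symmetric the network must be for the bump to stay until it collapses, and how long a memory can be if it has to end in this way.

Earlier work describes the two effects separately. Drift instabilities and moving bumps caused by STD have been studied by York and van Rossum (2009), Kilpatrick and Bressloff (2010), and Fung, Wong, Mao, and Wu (2015). Phase diagrams obtained from simulations and truncated expansions at $\tau_d/\tau_s=50$ show moving bumps surviving beyond the static ones (Fung et al.\ 2012; Wang et al.\ 2015). Fung and Amari (2015) remarked that motion helps a bump to keep its height. Reduced equations for the bump position under plasticity and noise were derived by Kilpatrick (2018), Seeholzer, Deger, and Gerstner (2019), and Cihak and Kilpatrick (2024). Finite lifetimes near a fold were analyzed by Mi, Li, Wang, and Wu (2014) for a population without spatial structure, and by Kilpatrick (2016) for a field with static synapses. To our knowledge, the race between collapse and escape has not been analyzed.

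We obtain three results for the network on the infinite line, in the limit of slow plasticity. None of them relies on truncating the distortion modes.

First, at any fixed subcritical inhibition and any fixed rescaled depression strength, an exponentially small asymmetry is enough for escape to win. The activity then never stops. An instability calculation does not give this conclusion, because one must also show that the bump never stalls after leaving the patch.

Second, near the critical inhibition, we find the exponent of the asymmetry at which the outcome changes. This gives a bound on the lifetime of a memory that fades in place, with a nearly optimal constant.

Third, just above the critical inhibition, STF supports a plateau that tolerates a fixed asymmetry however slow the facilitation is.

Section 2 introduces the model, and Sections 3 to 5 state and explain the three results. Section 6 discusses their implications and limits. The proofs of the theorems are given in the appendices.

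\section{Models and Methods}

We use the model of Fung et al.\ (2012) in rescaled variables (see also Wang et al.\ 2015). Time is measured in units of $\tau_s$, and the preferred stimulus $x\in\mathbb R$ in units of the interaction range. The two forms of plasticity are considered one at a time. After the stimulus has been removed, the current $u(x,t)$ and the synaptic variable $q(x,t)\in[0,1]$ obey
\begin{align}
\partial_tu&=-u+J*\big[(1-\chi q)\,r\big],\label{eq:u}\\
\partial_tq&=-\eps q+b\,(1-q)\,r,\label{eq:q}
\end{align}
where
\begin{equation}
J(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}},\qquad r=\frac{u^2}{B},\qquad
B=1+\frac{\kb}{8\sqrt{2\pi}}\int u^2\,dx .
\end{equation}
For STD, $q$ is the depleted fraction of the neurotransmitters. For STF, it is the facilitation variable, with maximum value $1$. The parameters are
\begin{equation}
\text{STD: }\ \chi=1,\quad \eps=\tau_s/\tau_d,\quad b=\eps\bb;\qquad\quad
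\text{STF: }\ \chi=-1,\quad \eps=\tau_s/\tau_f,\quad b=\eps\ab .
\end{equation}
Here $\kb$, $\bb$ and $\ab$ are the rescaled strengths of inhibition, depression and facilitation, which form the axes of the phase diagrams of Fung et al.\ (2012).

Let $G(x)=e^{-x^2/4}$. Without plasticity, two multiples of $G$ are stationary when $0<\kb<1$. They merge at the height $\sqrt8$ when $\kb=1$. We apply an instantaneous Gaussian stimulus to a silent network, so that
\begin{equation}
u(x,0)=\sqrt8\,A_0\,G(x),\label{eq:u0}
\end{equation}
where $A_0>1$ is fixed throughout. For STD we allow a small residual depletion,
\begin{equation}
q(x,0)=\eta\,\psi(x),\qquad \psi\in C^1,\quad 0\le\psi\le1,\quad|\psi'|\le1,\quad\int xG(x)^3\psi(x)\,dx\ne0 .\label{eq:q0}
\end{equation}
The profile $\psi$ is fixed, and we call $\eta\ge0$ the \emph{asymmetry}. The last condition is generic. By reflection we may take the integral to be negative, so that the bump is pushed to the right. A natural example is $\psi(x)=G(x+x_0)^2$ with $x_0>0$. It models the depletion left by an earlier stimulus at $-x_0$, and we call it a \emph{Gaussian trace}.

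The \emph{lifetime} of the activity is
\begin{equation}
T=\inf\{t:\ \sup\nolimits_x u(x,t)\le1/4\}\in(0,\infty].
\end{equation}
Since $\partial_tu\le-u+2\sup_x u^2$, the activity decays exponentially after time $T$. Thus the network shuts off if and only if $T<\infty$.

We define the height $A(t)$ and the position $z(t)$ of the bump by
\begin{equation}
u(x,t)=\sqrt8\,A(t)\,[G(y)+W(y,t)],\qquad y=x-z(t),\qquad\int G^2W\,dy=\int yG^2W\,dy=0 .\label{eq:dec}
\end{equation}
Thus $z$ is found by matching $u$ to the template $G^2$. In each theorem below, this representation holds up to time $T$, and $W$ remains small. Fixing parameters by orthogonality conditions is the modulation method of soliton theory (Weinstein 1985). We control $W$ through the spectral gap of the distortion modes found by Fung, Wong, and Wu (2010).

\section{Failure to Shut Off in CANNs with Slow STD}

\subsection{Two Scales of Depression}

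We begin with two elementary bounds, which hold for every $\kb>0$.

\begin{proposition}\label{prop:bounds}
Consider the network with STD and bounded nonnegative currents.
\begin{enumerate}
\item[(a)] If $\bb>1/4$, the only stationary state is the silent one.
\item[(b)] If $\tau_d\ge\tau_s$ and $\bb>\tau_d/\tau_s$, every solution shuts off.
\end{enumerate}
\end{proposition}

\begin{proof}
In a stationary state, $(1-q)r=u^2/(B+\bb u^2)\le u/(2\bb^{1/2})$. Taking suprema in Eq.~\eqref{eq:u} gives (a).

For (b), define $\phi\ge0$ by $\partial_t\phi=-\phi+(1-q)r$ and $\phi(x,0)=0$. Then $u=e^{-t}u(\cdot,0)+J*\phi$. Since $\eps\le1$,
\[
\partial_t(q-b\phi)=-\eps q+b\phi\ge-\eps(q-b\phi).
\]
Hence $\phi\le q/b\le1/b$, and $\limsup_{t}\sup_xu\le1/b<1$. The inequality $\partial_tu\le-u+\sup_xu^2$ then drives $u$ to zero.
\end{proof}

The plateau mechanism relies on the first scale: it expects the activity to end when no static bump is available. Our first theorem shows that the second scale is the one that governs shut-off.

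\subsection{Escape of the Bump}

\begin{theorem}\label{thm:escape}
Consider the network with STD and the initial conditions \eqref{eq:u0} and \eqref{eq:q0}. Fix $0<\kb<1$ and $\beta_0>0$. There are $c_0,b_0,\eta_0>0$ with the following property. If
\begin{equation}
\beta_0\le\bb\le b_0\,\frac{\tau_d}{\tau_s}\qquad\text{and}\qquad e^{-c_0/b}\le\eta\le b^{5/9},
\end{equation}
then $T=\infty$, $A(t)\ge1$ for all $t$, and $z(t)$ increases to infinity. If $\psi$ is a Gaussian trace, the same holds for all $\eta$ with $e^{-c_0/b}\le\eta\le\eta_0$.
\end{theorem}

The proof is given in Appendices A to C. Since $b=\bb\tau_s/\tau_d$, every fixed point $(\kb,\bb)$ with $0<\kb<1$ and $\bb>0$ supports permanent activity once $\tau_d/\tau_s$ is large enough. Together with Proposition~\ref{prop:bounds}, the theorem shows that the depression strength above which all solutions shut off lies between $b_0\tau_d/\tau_s$ and $\tau_d/\tau_s$.

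The mechanism is as follows. The bump continually deposits depletion with a profile close to $G^2$. A deposit of unit depth at a distance $D$ behind the bump contributes to its velocity approximately
\begin{equation}
\nu De^{-3D^2/10},\qquad\nu=(3/5)^{3/2}.\label{eq:force}
\end{equation}
The bump is thus repelled by its own past, like a noiseless version of the polymer of Durrett and Rogers (1992). While it sits on a patch of depth $h$, its velocity grows at a rate close to $\nu h$. Digging the patch takes a time of at least order $h/b$, so the asymmetry is amplified by at least $\exp(ch^2/b)$ for some $c>0$. The bump therefore leaves before the depth exceeds a constant times $\sqrt{b\ln(1/\eta)}$.

The difficulty comes after the departure. The push from the patch dies away, and the remaining push is much smaller than the distortions that the bump suffered earlier. A small ridge of depletion ahead of the bump could then stop it. We exclude such ridges by showing that the front of the bump always decreases at least exponentially. We then show that the speed never falls below $b^{3/5}$, so that the moving bump depletes each synapse by only $O(b^{2/5})$. The exponents $5/9$ and $3/5$ are chosen for convenience.

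\section{The Limits of Graceful Decay in CANNs with STD}

\subsection{The Critical Asymmetry}

The plateau analyzed by Fung et al.\ (2012) lies at $\kb=0.95$, close to the critical inhibition. In the limit $\kb\to1$ we can identify both outcomes and the threshold between them. Define
\begin{equation}
\mu=\sqrt{\frac35}\,\Bigg\{1+\sum_{j=1}^\infty2^{j-1}\bigg[1-\Big(1+\frac{4^{-j}}5\Big)^{-1/2}\bigg]\Bigg\}\approx0.8125 .\label{eq:mu}
\end{equation}
A shallow patch of depth $h$ reduces the gain of the bump by the fraction $\mu h$. The series accounts for the broadening of the bump, which recruits additional inhibition. The constants $\mu$ and $\nu$ replace the values $\sqrt{4/7}$ and $(4/7)^{3/2}$ of the Gaussian ansatz. We write
\begin{equation}
\kb=1-\delta,\qquad h_c=\frac{\delta}{2\mu},\qquad\bb=\frac{\sigma h_c}{4},\qquad\sigma>1 .\label{eq:par}
\end{equation}
To leading order, $h_c$ is the depth at which the bump collapses, and $\sigma h_c$ is the depth toward which the patch relaxes. Let
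\begin{equation}
T_0=\tau_d\ln\frac{\sigma}{\sigma-1},\qquad
\Lambda=\frac{\nu}{2\mu}\,(1-\kb)\,\frac{\tau_d}{\tau_s}\Big(\sigma\ln\frac{\sigma}{\sigma-1}-1\Big).
\end{equation}

\begin{theorem}\label{thm:threshold}
Consider the network with STD, the initial conditions \eqref{eq:u0} and \eqref{eq:q0}, and the parameters \eqref{eq:par}. Fix $\sigma>1$ and $0<\theta<1$. For every sufficiently small $\delta>0$, the following holds when $\tau_d/\tau_s$ is sufficiently large, depending on $\delta$.
\begin{enumerate}
\item[(a)] If $0\le\eta\le e^{-(1+\theta)\Lambda}$, then $|T-T_0|\le\theta T_0$, and $|z(t)|\le e^{-\theta\Lambda/3}$ for $t\le T$.
\item[(b)] If $e^{-(1-\theta)\Lambda}\le\eta\le b^{5/9}$, then $T=\infty$ and $z(t)\to\infty$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix D. Part (a) confirms that the graceful plateau exists in the full model and lasts a time of order $\tau_d$. Part (b) shows that it requires an asymmetry exponentially small in $\tau_d/\tau_s$. Gaussian traces with $b^{5/9}<\eta\le\eta_0$ are covered by Theorem~\ref{thm:escape}.

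\subsection{The Longest Memory That Fades in Place}

Both $T_0$ and $\Lambda$ are proportional to $\tau_d$. Eliminating $\tau_d$ gives a direct relation between duration and precision.

\begin{corollary}\label{cor:life}
In the setting of Theorem~\ref{thm:threshold}, fix $\sigma>1$, take $1-\kb$ sufficiently small, and then take $\tau_d/\tau_s$ sufficiently large. Suppose that $0<\eta\le b^{5/9}$, that the network shuts off, and that $|z(t)|\le1$ for $t\le T$. Then
\begin{equation}
T\le\frac{7\,\tau_s}{1-\kb}\,\ln\frac1\eta .\label{eq:life}
\end{equation}
No constant smaller than $4\mu/\nu\approx6.993$ can replace $7$ for all $\sigma$.
\end{corollary}

In this regime, the duration of a memory that ends gracefully is limited by the signaling time, the distance from criticality and the logarithm of the asymmetry. Doubling the bound at fixed inhibition requires squaring the asymmetry.

\section{Robust Graceful Decay in CANNs with STF}

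The bump escapes because rested synapses can sustain it when $\kb<1$. This suggests reversing the design. Let $\kb>1$, so that the bump needs facilitated synapses, and let the facilitation be too weak to renew itself. The bump then lives on a slowly fading patch, which also holds it in position. Pinning by STF is well known for persistent memories (Itskov, Hansel, and Tsodyks 2011). Here it lasts until the collapse.

\begin{theorem}\label{thm:stf}
Consider the network with STF and the initial current \eqref{eq:u0}. Fix $0<\sigma<1<\sigma_0$ and $0<\theta<1$. Let $\kb=1+\delta$, $h_c=\delta/(2\mu)$ and $\ab=\sigma h_c/4$. Suppose that the initial facilitation is nonnegative and satisfies
\[
\|q(\cdot,0)-\sigma_0h_cG^2\|_{C^1}\le\delta^2 .
\]
For every sufficiently small $\delta>0$, and all $\tau_f/\tau_s$ sufficiently large depending on $\delta$,
\begin{equation}
|T-T_f|\le\theta T_f,\qquad\text{where}\quad T_f=\tau_f\ln\frac{\sigma_0-\sigma}{1-\sigma}.
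\end{equation}
Moreover, $|z(t)|\le C\delta$ for $t\le T$, where $C$ is independent of $\delta$ and $\tau_f$.
\end{theorem}

The proof is given in Appendix E. The initial perturbation may have any shape, and its allowed size does not depend on $\tau_f$. The plateau can therefore be made arbitrarily long at a fixed level of precision.

\section{Conclusions and Discussions}

We have examined whether STD can end a memory gracefully while also making the bump mobile. On the infinite line, with subcritical inhibition and sufficiently slow depression, an exponentially small asymmetry decides the outcome in favor of motion. This has several implications for modeling.

First, the absence of a static bump does not imply shut-off. The depression strengths needed for the two differ by a factor of order $\tau_d/\tau_s$. An analysis restricted to a single symmetric bump cannot detect the escape that causes this difference.

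Second, earlier stimuli matter for a long time. In a silent network, a trace decays as $e^{-t/\tau_d}$. In the regime of Theorem~\ref{thm:threshold}, it takes a pause of about $\Lambda\tau_d$ to fall below the threshold. This pause is of order $(1-\kb)\tau_d^2/\tau_s$, much longer than the memory itself.

Third, near the critical inhibition and for very slow synapses, facilitation is the more reliable of the two mechanisms of graceful decay. Its cost is that the stimulus must first build up the facilitation.

The results also have limits. They are asymptotic, and we have not estimated how large $\tau_d/\tau_s$ must be. They do not conflict with the plateau simulated by Fung et al.\ (2012) at $\kb=0.95$ and $\tau_d/\tau_s=50$. There the leading-order amplification rate $\nu h_c\approx0.014$ is smaller than the recovery rate $\eps=0.02$, whereas $\eps\ll\nu h_c$ in Theorem~\ref{thm:threshold}. This suggests that robust plateaus with STD occupy a window $1-\kb=O(\tau_s/\tau_d)$, which we have not analyzed. We have also used an instantaneous stimulus and no dynamical noise. Finally, a bump on a ring returns to its own trail, so the claim that the activity lasts forever is restricted to the line.

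\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A: Height, Position and Shape of the Bump}

Throughout the appendices, $c$, $C$ and the constants in $O(\cdot)$ depend only on $A_0$, $\psi$ and a positive lower bound for $\kb\le2$. In Appendices D and E they may also depend on $\sigma$ and $\sigma_0$. We use a small distance $\xi$ and a small depth $H$. First $\xi$ is chosen, then $H\ll\xi$, and then $b$ and $\eps$ are taken small. Only the last choice depends on $\beta_0$. We write $\|\phi\|_{C^1}=\sup|\phi|+\sup|\phi'|$ and define
\begin{equation}
t^*=\sup\{t\le T:\ \|q(\cdot,s)\|_{C^1}\le H\text{ for all }s\le t\}.
\end{equation}
All the lemmas concern times $t\le t^*$.

Equations \eqref{eq:u} and \eqref{eq:q} form a locally Lipschitz differential equation for $(u,q)$ in the product of the third-order Sobolev space with weight $\cosh x$ and the space of bounded $C^1$ functions with bounded derivative. They preserve $u>0$ and $0\le q\le1$. The bound $\int r\,dx\le8\sqrt{2\pi}/\kb$ keeps $u$ and $u_x$ bounded. The norms therefore grow at most exponentially, and the solutions are global.

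\subsection*{The Spectral Gap}

Let $\E_w$ denote the average over a centered Gaussian variable $y$ of variance $w$, and let $\E=\E_{2/3}$. Put $\langle\phi\rangle=\int\phi/\int G^3$, so that $\E\phi=\langle G^3\phi\rangle$. Define $K\phi=\sqrt2\,J*\phi$ and $LW=2K(GW)$. Completing the square gives
\begin{equation}
K(G^2\phi)=G\,P\phi,\qquad L(G\phi)=2G\,P\phi,\qquad(P\phi)(x)=\E_{1/2}\,\phi(x/2+y).\label{eq:mehler}
\end{equation}
The operator $P$ is the Mehler operator for the Gaussian measure of variance $2/3$. Its eigenfunctions are the Hermite polynomials of that measure, with eigenvalues $2^{-j}$, $j\ge0$. Hence $L$ is self-adjoint on $L^2(G\,dy)$. It preserves the subspace $\mathcal V$ defined by the two orthogonality conditions in Eq.~\eqref{eq:dec}, and it has norm $1/2$ there.

For $j=0,1,2$, we use the norms
\[
\|W\|_j^2=\sum_{i\le j}\int(\partial_y^iW)^2\cosh y\,dy+\kappa\int GW^2dy,
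\]
with inner products $(\cdot,\cdot)_j$. Convolution with $J$ is bounded from $L^2(\cosh y\,dy)$ into the weighted Sobolev spaces, and $G\cosh y$ is bounded. The Sobolev part of $((L-1)W,W)_j$ is therefore at most $-\frac12$ times the Sobolev part of $\|W\|_j^2$, plus $C\int GW^2$. On $\mathcal V$, the remaining part is at most $-\frac\kappa2\int GW^2$. Fixing $\kappa$ large, we obtain
\begin{equation}
((L-1)W,W)_j\le-\tfrac14\|W\|_j^2\qquad(W\in\mathcal V).\label{eq:gap}
\end{equation}
We also have $\|K\phi\|_2\le C\|\phi\|_0$, $W^2\cosh y\le C\|W\|_1^2$ and $W_y^2\cosh y\le C\|W\|_2^2$. Integration by parts gives $|(W_y,W)_2|\le C\|W\|_2^2$.

\subsection*{The Equations in the Moving Frame}

Set $U=G+W$, $Q(y,t)=q(y+z(t),t)$ and $N=\int U^2/\sqrt{2\pi}$. Then $B=1+\kb NA^2$. Define
\[
m=\frac{2A}B,\qquad R=\frac{8A^2}B,\qquad n=W^2-\chi QU^2,\qquad g=(1-Q)U^2 .
\]
We have $r=RU^2$, and Eq.~\eqref{eq:u} becomes
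\[
(1+\dot A/A)U-\dot zU_y+W_t=m\,(G+LW+Kn).
\]
Test this equation against $G^2$ and $yG^2$, using $KG^2=G$ and $K(yG^2)=yG/2$. The first test gives $1+\dot A/A=m(1+\langle Gn\rangle)$. Altogether we obtain the exact equations
\begin{align}
(2/m)\,\dot A&=-(A-1)^2+(1-\kb N)A^2+2\langle Gn\rangle A,\label{eq:A}\\
\dot z&=mv,\qquad v=\frac{3\langle yGn\rangle}{2\,(1-3\langle y^2G^2W\rangle)},\label{eq:z}\\
W_t&=m\big[(L-1)W+Kn-\langle Gn\rangle U+vU_y\big],\label{eq:W}\\
Q_t&=-\eps Q+\dot zQ_y+bRg.\label{eq:Q}
\end{align}
By the implicit function theorem, the representation \eqref{eq:dec} continues as long as $A$ is bounded away from zero and $W$ is small.

Integrating Eq.~\eqref{eq:q} expresses $Q$ as a sum of past deposits:
\begin{equation}
Q(y,t)=e^{-\eps t}q(y+z(t),0)+\int_0^tg\big(y+z(t)-z(s),s\big)\,d\omega_t(s),\qquad d\omega_t(s)=bR(s)e^{-\eps(t-s)}ds.\label{eq:dep}
\end{equation}
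We will follow the total deposit $h$, the force $F$ and the local size $Y$ of the synaptic variable:
\[
h(t)=\int_0^td\omega_t,\qquad F=-\E Q_y=-\tfrac32\E[yQ],\qquad Y=(\E Q^2)^{1/2}.
\]
Note that $|F|\le H$ and $Y\le H$.

\begin{lemma}\label{lem:shape}
The representation \eqref{eq:dec} holds up to time $t^*$, with $c\le A,m,R\le C$, and
\begin{gather}
\|W\|_2+\|n\|_0+\|g-G^2\|_0\le CY,\qquad\dot z=m\,[\chi F+O(Y^2)],\label{eq:local}\\
\|g-G^2\|_{C^1}\le CH,\qquad|g|+|g_y|\le C/\cosh y,\label{eq:g}\\
\|q(\cdot,t)\|_{C^1}\le\|q(\cdot,0)\|_{C^1}+Ch,\qquad cb\min(t,1/\eps)\le h\le Cb\min(t,1/\eps).\label{eq:h}
\end{gather}
\end{lemma}

\begin{proof}
Initially $W=0$. As long as $\|W\|_2\le\sqrt H$, we have
\[
\|n\|_0\le C(Y+\sqrt H\,\|W\|_2),\qquad|v|+|\langle Gn\rangle|\le C\|n\|_0 .
\]
The condition $\sup u\ge1/4$ gives $A\ge c$. Since $mA\le2/(\kb N)$, we have $\dot A\le-A+C$, so $A\le C$. The bounds on $m$ and $R$ follow. Equations \eqref{eq:gap} and \eqref{eq:W} now give
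\[
\frac d{dt}\|W\|_2\le-c\|W\|_2+CY.
\]
In Eq.~\eqref{eq:Q}, both $Q$ and the source $bRg$ are nonnegative. Hence
\[
\dot Y\ge-\eps Y-H|\dot z|\ge-(\eps+CH)Y-CH\|W\|_2 .
\]
Choose $C_1$ large, and then $H$ and $\eps$ small. The quantity $Z=\|W\|_2-C_1Y$ then satisfies $\dot Z\le-cZ/2$ and $Z(0)\le0$. Thus $\|W\|_2\le C_1Y\le C_1H<\sqrt H$, and the estimates continue up to $t^*$.

For the velocity, use Eq.~\eqref{eq:z} and
\[
\langle yGn\rangle+\chi\E[yQ]=\langle yG(1-\chi Q)W^2\rangle-2\chi\langle yG^2QW\rangle=O(Y^2).
\]
The other estimates follow from the definitions and Eq.~\eqref{eq:dep}.
\end{proof}

\subsection*{The Height Near the Critical Inhibition}

Define the linear functional
\begin{equation}
\ell(Q)=\E Q+\sum_{j\ge1}2^{j-1}\big(\E Q-\E_{2/3+4^{-j}/3}\,Q\big).
\end{equation}
It is bounded in the supremum norm, since the two Gaussian densities in the $j$th term differ by $O(4^{-j})$ in $L^1$. We have
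\[
\E_w\,G(y+D)^2=\frac1{\sqrt{2\pi}}\int\cos(\lambda D)\,e^{-(1+w)\lambda^2/2}d\lambda=\frac{e^{-D^2/(2+2w)}}{\sqrt{1+w}}.
\]
The factor $e^{-(1+w)\lambda^2/2}$ decreases with $w$. Hence $\ell(G(\cdot+D)^2)$ is the cosine transform of a nonnegative function, and
\begin{equation}
\ell\big(G(\cdot+D)^2\big)\le\ell(G^2)=\mu\qquad\text{for all }D.\label{eq:max}
\end{equation}

\begin{lemma}\label{lem:height}
If $|1-\kb|\le H$, then
\[
(2/m)\dot A=-(A-1)^2+1-\kb-2\chi\ell(Q)+O\big(H|A-1|+H^2+b+\eps+e^{-ct}\sup q(\cdot,0)\big).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $\mathcal V$ along $G$ and $yG$. By Eq.~\eqref{eq:gap}, $1-L$ has a bounded inverse on $\mathcal V$ in the norm $\|\cdot\|_0$. Put
\[
W^*=-\chi(1-L)^{-1}\Pi K(G^2Q).
\]
Equation \eqref{eq:Q} gives $\|W^*_t\|_0\le C(H^2+b+\eps)$. Applying $\Pi$ to Eq.~\eqref{eq:W}, we find
\[
(W-W^*)_t=m(L-1)(W-W^*)+O(H^2+b+\eps)
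\]
in the same norm. Therefore $\|W-W^*\|_0\le C(H^2+b+\eps+e^{-ct}\sup q(\cdot,0))$.

By Eq.~\eqref{eq:mehler}, $W^*=-\chi\sum_{j\ge1}2^{j-1}\Pi(GP^jQ)$, with convergence in $L^2(G\,dy)$. The projection subtracts from $GP^jQ$ the function $G\,\E Q$ and an odd function. Since $\E_1P^jQ=\E_{2/3+4^{-j}/3}Q$, we get
\[
\frac1{\sqrt{2\pi}}\int GW^*=\chi\,[\ell(Q)-\E Q].
\]
Finally, substitute $N=1+2\int GW/\sqrt{2\pi}+O(H^2)$ and $\langle Gn\rangle=-\chi\E Q+O(H^2)$ into Eq.~\eqref{eq:A}.
\end{proof}

\renewcommand{\theequation}{B-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix B: Amplification of the Asymmetry}

In Appendices B and C we consider STD with $\bb\ge\beta_0$, so that $\eps\le b/\beta_0$. In this appendix we also assume $0<\eta\le\zeta$, where $\zeta=b^{5/9}$. Then $c\eta\le F(0)\le\eta$. Let $t_1$ be the first time at which $|z|=\xi$, with $t_1=\infty$ if there is none.

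The force may be exponentially small, so the error $O(Y^2)$ in Eq.~\eqref{eq:local} is too large for this stage. We need errors proportional to the asymmetry itself.

\begin{lemma}\label{lem:growth}
For $t\le\min(t_1,t^*)$, we have $F>0$ and
\begin{equation}
\dot z=(1+O(\xi))\,mF,\qquad\dot F/F=(1+O(\xi))\,\nu mh+O(\zeta).\label{eq:growth}
\end{equation}
On this interval,
\begin{equation}
h\le C\sqrt{b\ln(1/\eta)},\qquad\text{and}\qquad\dot z\ge2\max(b^{3/5},Y^2)\ \text{ whenever }z\ge\xi/4.\label{eq:exit}
\end{equation}
Moreover, $\min(t_1,t^*)$ is finite.
\end{lemma}

\begin{proof}
Denote odd and even parts in $y$ by the subscripts $\od$ and $\ev$, and let $\Omega=\sup|Q_\od|+\|W_\od\|_1$. The rule $(\phi\tilde\phi)_\od=\phi_\od\tilde\phi_\ev+\phi_\ev\tilde\phi_\od$ gives
\[
\|(n+QG^2)_\od\|_0\le CH\Omega,\qquad\sup|g_\od|\le C\Omega,\qquad v=F+O(H\Omega).
\]
The odd part of the last term in Eq.~\eqref{eq:W} is $v(U_\ev)_y$, and $\|(U_\ev)_y\|_1\le C$. Since $W_\od\in\mathcal V$, Eq.~\eqref{eq:gap} yields
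\begin{equation}
\frac d{dt}\|W_\od\|_1\le-c\|W_\od\|_1+C\sup|Q_\od|.\label{eq:Wodd}
\end{equation}
Because $|z|\le\xi$, Eqs.~\eqref{eq:dep} and \eqref{eq:g} give $Q_y=h\,(G^2)_y+O(\xi h+\eta)$ uniformly in $y$. Also $-\frac32\E[y(G^2)_y]=\nu$. Equation \eqref{eq:Q} therefore implies
\begin{align}
\dot F&=-\eps F+\dot z\,[\nu h+O(\xi h+\eta)]+O(b\Omega),\label{eq:F}\\
\sup|Q_\od(\cdot,t)|&\le\eta+C\int_0^t\big[(h+\eta)|\dot z|+b\Omega\big]ds.\label{eq:Qodd}
\end{align}

We claim that $F>0$ and $\Omega\le MF$ for a suitable constant $M$. For large $M$, both hold strictly at $t=0$. Suppose that they hold on $[0,t)$, and take $MH\le\xi$ and $b,\eps\le\zeta$. Then Eq.~\eqref{eq:growth} holds with the error $O(M\zeta)$ in place of $O(\zeta)$, so $F(t)>0$. The integrand in Eq.~\eqref{eq:Qodd} is at most $C(h+M\zeta)F$.

Let $s_0=C_2M\zeta/b$ with $C_2$ large. By Eq.~\eqref{eq:h}, the integral of $h+M\zeta$ up to time $s_0$ is at most $CM^2b^{1/9}$. For small $b$, we therefore have $\frac34F(0)\le F\le\frac32F(0)$ and $\sup|Q_\od|\le2\eta$ up to that time. After $s_0$, Eq.~\eqref{eq:h} and $b/\eps\ge\beta_0$ show that $h$ dominates $M\zeta$, so that $\dot F\ge c(h+M\zeta)F$.

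Equation \eqref{eq:Qodd} now gives $\sup|Q_\od|\le CF$ on $[0,t]$. Since $F(s)\le2F(t)$ for $s\le t$, Eq.~\eqref{eq:Wodd} gives $\Omega\le C_3F$. The constant $C_3$ does not depend on $M$. Taking $M=2C_3$ proves the claim by continuity, and with it Eq.~\eqref{eq:growth}.

Next, Eq.~\eqref{eq:h} gives $h(s)\ge c(s/t)h(t)$ for $s\le t$, and hence $\int_s^th\ge c\,h(t)(t-s)$. Since $\zeta\ll\sqrt b$, it follows that
\begin{equation}
F(s)\le F(t)\,e^{-ch(t)(t-s)}\quad\text{for all }s\le t,\qquad\text{if }h(t)\ge\sqrt b.\label{eq:back}
\end{equation}
Take $s=0$, and use $F(t)\le1$ and $t\ge ch(t)/b$. This proves the bound on $h$ in Eq.~\eqref{eq:exit}, which is trivial if $h(t)<\sqrt b$. Since $h(t)\ge\sqrt b$ for all large $t$, the same inequality shows that $\min(t_1,t^*)$ is finite.

If $h(t)<\sqrt b$, then $t\le C/\sqrt b$. In that case $F\le C\eta$ on $[0,t]$, and $z(t)\le C\eta/\sqrt b\le Cb^{1/18}<\xi/4$. Thus $z(t)\ge\xi/4$ implies $h(t)\ge\sqrt b$. Integrating Eq.~\eqref{eq:back} then gives $z(t)\le CF(t)/h(t)$, so $\dot z\ge c\xi h$. Since $Y^2\le CH(\eta+h)\le CHh$ and $H\ll\xi$, the second part of Eq.~\eqref{eq:exit} follows.
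\end{proof}

\renewcommand{\theequation}{C-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix C: The Moving Bump Never Stalls}

\subsection*{Old Deposits Push Forward}

Let $\Phi_s(D)=\E\,g(y+D,s)$. In Eq.~\eqref{eq:dep}, a deposit made at time $s$ and lying at distance $D$ behind the bump contributes $\Phi_s(D)$ to $\E Q$ and $-\Phi_s'(D)$ to $F$.

\begin{lemma}\label{lem:front}
For $s\le t^*$,
\[
-\Phi_s'(D)\ge c\xi\,\Phi_s(D)\quad\text{if }D\ge\xi/2,\qquad-\Phi_s'(D)\ge-CY(s)\quad\text{if }D\ge0 .
\]
\end{lemma}

\begin{proof}
If $g$ is replaced by $G^2$, then $-\Phi_s'$ becomes the function \eqref{eq:force}. The second inequality follows from $\Phi_s'(D)=\frac32\E[y\,g(y+D,s)]$ and Eq.~\eqref{eq:local}. For $\xi/2\le D\le6$, the first follows from Eq.~\eqref{eq:g} and $H\ll\xi$. It remains to prove $\Phi_s'+\Phi_s\le0$ for $D\ge6$.

We use a single-crossing argument familiar from total positivity (Karlin 1968). Suppose that $\phi\le0$ on $[3,\infty)$ and $\sup|\phi-(1-y)G^2|\le CH$. We claim that
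\begin{equation}
\E_w\,\phi(y+D)\le0\qquad\text{for }D\ge6,\ \ w\in\{2/3,\,1\}.\label{eq:cross}
\end{equation}
Let $\tilde\phi\ge\phi$ be obtained by replacing $\phi$ with its positive part on $(-\infty,3)$. The ratio of the Gaussian densities centered at $D$ and at $6$ is nondecreasing, and $\tilde\phi$ changes from nonnegative to nonpositive at $3$. Hence $\E_w\tilde\phi(y+D)$ is at most a positive multiple of $\E_w\tilde\phi(y+6)$.

For $\phi=(1-y)G^2$, the last average is a positive multiple of the integral of $1-y$ over $(-\infty,1)\cup[3,\infty)$ against a Gaussian of mean $6/(1+w)\ge3$. Reflection about $3$ shows that the part over $(5,\infty)$ outweighs the part over $(-\infty,1)$. The average is thus strictly negative, and it remains so after a change of size $CH$. This proves Eq.~\eqref{eq:cross}.

We next show that $u_x+u\le0$ for $x\ge z(t)+3$. Let $X(t)$ be the supremum of the positive part of $u_x+u$ on this half-line. It is bounded, and $X(0)=0$. For $3\le y\le6$, we have $U_y+U=(1-y/2)G+O(H)<0$. For all $y\ge3$,
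\begin{equation}
g_y+g=2(1-Q)U(U_y+U)-(1-Q+Q_y)U^2\le CX(t).\label{eq:gy}
\end{equation}
Apply Eq.~\eqref{eq:cross} with $w=1$ to $g_y+g$, after removing its positive part on $[3,\infty)$. This gives $J*(g_y+g)\le CX(t)$ for $y\ge6$. At a fixed point $x$, we therefore have
\[
\partial_t(u_x+u)\le-(u_x+u)+CX(t)\qquad\text{whenever }x-z(t)\ge6 .
\]
Integrate from the last time at which $x-z=6$, or from time $0$ if there is none. This gives $X(t)\le C\int_0^tX$, and so $X=0$.

By Eq.~\eqref{eq:gy}, $g_y+g\le0$ on $[3,\infty)$. Equation \eqref{eq:cross} with $w=2/3$ completes the proof.
\end{proof}

\subsection*{A Lower Bound on the Speed}

We distinguish two cases. In case (i), $0<\eta\le b^{5/9}$, and $t_1$ is as in Appendix B. In case (ii), $\psi$ is a Gaussian trace, $\eta>b^{5/9}$ and $\xi\le x_0$, and we set $t_1=0$.

\begin{lemma}\label{lem:speed}
In both cases, $\dot z\ge b^{3/5}$ for $t_1\le t\le t^*$. The deposits made after $t_1$ contribute at most $Cb^{2/5}$ to $\|Q\|_{C^1}$.
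\end{lemma}

\begin{proof}
Consider case (i), and let $t_0<t_1$ be the time at which $z=\xi/4$. We show that
\begin{equation}
\dot z\ge\max(b^{3/5},Y^2)\label{eq:boot}
\end{equation}
from $t_0$ onward. By Lemma~\ref{lem:growth}, this holds with an extra factor $2$ on $[t_0,t_1]$. By continuity, it suffices to assume it on $[t_0,t]$, where $t\ge t_1$, and to recover the factor $2$ at time $t$.

The position is increasing on $[0,t]$. Define $s_1<s_2$ by
\[
z(s_1)=z(t)-3\xi/4,\qquad z(s_2)=z(t)-\xi/2 .
\]
Then $s_1\ge t_0$, $t-s_1\le b^{-3/5}$ and $e^{-\eps(t-s_1)}\ge1/2$. Call the deposits made before $s_2$ old, and let
\[
S=\int_0^{s_2}\Phi_s\big(z(t)-z(s)\big)\,d\omega_t(s)
\]
be their contribution to $\E Q$. The old part of $Q$ lies between $0$ and $H$. The initial part is at most $\eta$, and the recent part is at most $Cb(t-s_2)\le Cb^{2/5}$. Hence
\begin{equation}
Y(t)^2\le C(HS+b^{4/5}).\label{eq:YS}
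\end{equation}
By Lemma~\ref{lem:front}, $F(t)\ge c\xi S-\eta-Cb\int_{s_2}^tY\,ds$. By Eq.~\eqref{eq:boot} and the Cauchy--Schwarz inequality,
\[
b\int_{s_2}^tY\,ds\le b\int_{s_2}^t\sqrt{\dot z}\,ds\le b\sqrt{t-s_2}\le b^{7/10}.
\]
Combining these bounds with Eq.~\eqref{eq:local} and $H\ll\xi$, we obtain
\begin{equation}
\dot z(t)\ge c\xi S-C\eta-Cb^{7/10}.\label{eq:zS}
\end{equation}

We now bound $S$ from below in two ways. A bump that was recently slow has left a deep deposit, and a bump that was recently fast must have been pushed by one. Let $V=\dot z(s_3)$ be the maximum speed on $[s_1,s_2]$. Since $s_2-s_1\ge\xi/(4V)$ and $\Phi_s(D)\ge c$ for $0\le D\le1$,
\begin{equation}
S\ge c\xi b/V.\label{eq:slow}
\end{equation}
On the other hand, let $D=z(t)-z(s_3)\le1$. Equation \eqref{eq:local} and H\"older's inequality, applied to the Gaussian measure shifted by $D$, give
\begin{equation}
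V\le C\,\E\big[(1+|y|)Q(y,s_3)\big]\le C\big(\E\,Q(y+D,s_3)^{6/5}\big)^{5/6}\le C(\eta+2S)^{5/6}.\label{eq:fast}
\end{equation}
The last step uses $Q\le1$, Eq.~\eqref{eq:dep} and $d\omega_{s_3}\le2\,d\omega_t$.

Equations \eqref{eq:slow} and \eqref{eq:fast} imply $S+\eta\ge c(\xi b)^{6/11}$. Since $6/11<5/9<3/5$, we have $\xi S\gg\eta+b^{3/5}$ for small $b$. Equations \eqref{eq:YS} and \eqref{eq:zS} then give $\dot z(t)\ge2\max(b^{3/5},Y(t)^2)$, as required.

In case (ii), start the same argument at $t_0=0$, and put $s_2=0$ while $z(t)<\xi/2$. Count the initial trace as an old deposit, adding $\eta e^{-\eps t}\E\psi(y+z(t))$ to $S$. The trace has the exact profile $G^2$ and lies at distance $z(t)+x_0\ge\xi$, so it obeys the first inequality of Lemma~\ref{lem:front}. Equations \eqref{eq:YS} and \eqref{eq:zS} then hold, the latter without the term $C\eta$. While $z(t)\le\xi$, we have $t\le b^{-3/5}$ and $S\ge c\eta\ge cb^{5/9}$. This gives the factor $2$, in particular at $t=0$. Once $z(t)\ge\xi$, Eqs.~\eqref{eq:slow} and \eqref{eq:fast} apply as before, with $\eta$ omitted.

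Finally, by Eq.~\eqref{eq:g}, the deposits made after $t_1$ and their derivatives are bounded at each $x$ by
\[
Cb\int_{t_1}^t\frac{ds}{\cosh(x-z(s))}\le Cb^{2/5}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:escape}}

At $A=1$, the right-hand side of Eq.~\eqref{eq:A} is $1-\kb+O(H)$. Choose $H$ so small that it is positive. Then $A\ge1$ up to time $t^*$, so $t^*$ can be finite only if $\|q\|_{C^1}$ reaches $H$.

The deposits made before $t_1$ only decay afterward. Equations \eqref{eq:dep} and \eqref{eq:exit} and Lemma~\ref{lem:speed} therefore give
\[
\|q(\cdot,t)\|_{C^1}\le C\big(\eta+\sqrt{b\ln(1/\eta)}+b^{2/5}\big)\le C\big(\eta+\sqrt{c_0}+b^{2/5}\big)\qquad(t\le t^*).
\]
This is at most $H/2$ when $c_0$, $\eta_0$ and $b_0$ are small. Hence $t^*=T=\infty$. By Lemmas~\ref{lem:growth} and \ref{lem:speed}, $z$ is increasing, $t_1$ is finite, and $\dot z\ge b^{3/5}$ thereafter.\qed

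\renewcommand{\theequation}{D-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix D: The Plateau in CANNs with STD}

\subsection*{Proof of Theorem~\ref{thm:threshold}}

Let $h_0(t)=\sigma h_c(1-e^{-\eps t})$. Then $h_0(T_0)=h_c$ and $\Lambda=\nu\int_0^{T_0}h_0\,dt$. Choose $0<\gamma<\theta$, depending only on $\sigma$ and $\theta$, so that the times $T_\pm=(1\pm\gamma)T_0$ satisfy
\begin{equation}
\Big|\nu\int_0^{T_\pm}h_0\,dt-\Lambda\Big|\le\theta\Lambda/4.\label{eq:gamma}
\end{equation}
We then take $\xi$, $\delta$ and $\eps$ small, in this order, and use the lemmas with $\beta_0=\bb$. In particular, $b,\eps,\eta\le\delta^2$.

By Eq.~\eqref{eq:h}, $\|q\|_{C^1}\le C\delta$ up to time $t^*$. Taking $H$ to be a sufficiently large fixed multiple of $\delta$ therefore gives $t^*=T$. If $\eta=0$, the solution is even, so $z=0$ and $t_1=\infty$.

\medskip\noindent\emph{The depth of the patch.}
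Equation \eqref{eq:A} gives $(2/m)\dot A=-(A-1)^2+O(\delta)$. Hence $\dot A\le-c\delta$ whenever $|A-1|\ge C\sqrt\delta$. Since $A$ is bounded, this can occur only on an initial and a final subinterval of $[0,T]$, each of length at most $C/\delta$. At all other times, $m=1+O(\sqrt\delta)$ and $R=4+O(\sqrt\delta)$. Since $b/\delta=O(\eps)$, we obtain
\begin{equation}
h(t)=4\bb\,(1-e^{-\eps t})+O(\delta^{3/2})=h_0(t)+O(\delta^{3/2})\qquad(t\le T).\label{eq:h0}
\end{equation}

\noindent\emph{The bump survives until $T_-$.}
Equations \eqref{eq:dep}, \eqref{eq:g} and \eqref{eq:max} give $\ell(Q)\le\mu h+O(\delta^2)$. Thus, for $t\le\min(T,T_-)$,
\begin{equation}
\ell(Q)\le\mu h_0(T_-)+O(\delta^{3/2}).\label{eq:safe}
\end{equation}
The quantity $\delta-2\mu h_0(T_-)$ is a fixed positive multiple of $\delta$. By Lemma~\ref{lem:height}, $\dot A>0$ at $A=1$ whenever Eq.~\eqref{eq:safe} holds. Hence $A\ge1$ on $[0,T_-]$, and $T>T_-$.

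\medskip\noindent\emph{The bump collapses or leaves by $T_+$.}
Suppose that $T$ and $t_1$ both exceed $T_+$. While $|z|\le\xi$, we have $\ell(Q)=\mu h_0+O(\xi\delta+\delta^{3/2})$. On the interval $[(1+\gamma/2)T_0,T_+]$, the quantity $2\mu h_0-\delta$ exceeds a fixed positive multiple of $\delta$. In Lemma~\ref{lem:height}, the terms $-(A-1)^2+O(H|A-1|)$ add up to at most $C\delta^2$. So $\dot A\le-c_\gamma\delta$ on this interval, with $c_\gamma>0$. The length of the interval tends to infinity as $\eps\to0$, which contradicts $c\le A\le C$. Therefore
\begin{equation}
\min(T,t_1)\le T_+.\label{eq:either}
\end{equation}

\noindent\emph{The race.}
Let $\eta>0$. Integrating Eq.~\eqref{eq:growth}, we find for $t\le\min(T,t_1)$ that
\begin{equation}
\Big|\ln\frac{F(t)}\eta-\nu\int_0^th_0\,ds\Big|\le C\Big[(\xi+\sqrt\delta)\frac\delta\eps+\frac\zeta\eps+1\Big]\le\frac{\theta\Lambda}4,\label{eq:race}
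\end{equation}
because $\Lambda$ is a fixed multiple of $\delta/\eps$.

In case (a), Eqs.~\eqref{eq:gamma}, \eqref{eq:either} and \eqref{eq:race} give $F\le e^{-\theta\Lambda/2}$. Hence $|z|\le CT_+e^{-\theta\Lambda/2}\le e^{-\theta\Lambda/3}<\xi$ up to time $\min(T,t_1)$. This bound is trivial for $\eta=0$. It follows that $T<t_1$, and so $T_-<T\le T_+$.

In case (b), $t_1\ge T_-$ would give $F(T_-)\ge e^{\theta\Lambda/2}>H$, which is impossible. So $t_1<T_-$. For $t_1\le t\le T$, Eq.~\eqref{eq:max} and Lemma~\ref{lem:speed} give
\[
\ell(Q)\le\mu h(t_1)+O(\delta^2+b^{2/5}).
\]
Thus Eq.~\eqref{eq:safe} continues to hold, $A\ge1$ throughout, and $T=\infty$. Lemma~\ref{lem:speed} gives $z\to\infty$.\qed

\subsection*{Proof of Corollary~\ref{cor:life}}

Since $T$ is finite, part (b) of Theorem~\ref{thm:threshold} gives $\ln(1/\eta)>(1-\theta)\Lambda$. Since $|z|\le1$, Eq.~\eqref{eq:either} and Lemma~\ref{lem:speed} give $T\le T_++b^{-3/5}\le(1+2\theta)T_0$ for small $\eps$. The function $h_0$ is concave, so $\Lambda\ge\nu h_cT_0/2$. Therefore
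\[
T\le\frac{1+2\theta}{1-\theta}\cdot\frac{4\mu}\nu\cdot\frac{\ln(1/\eta)}\delta .
\]
The inequality $1-(1+w)^{-1/2}<w/2$ for $w>0$ shows that the series in Eq.~\eqref{eq:mu} is less than $1/20$. Hence $4\mu/\nu<\frac{20}3\cdot\frac{21}{20}=7$, and a small $\theta$ gives Eq.~\eqref{eq:life}.

For sharpness, take $\eta=e^{-(1+\theta)\Lambda}$ in part (a). Then
\[
\frac{T\delta}{\ln(1/\eta)}\ge\frac{1-\theta}{1+\theta}\cdot\frac{T_0\delta}{\Lambda}.
\]
Here $\theta$ is arbitrary, and $T_0\delta/\Lambda\to4\mu/\nu$ as $\sigma\to\infty$.\qed

\renewcommand{\theequation}{E-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix E: The Plateau in CANNs with STF}

We prove Theorem~\ref{thm:stf}. Now $\chi=-1$, and we set $T_\pm=(1\pm\theta)T_f$. As in Appendix D, take $b,\eps\le\delta^2$ and let $H$ be a large fixed multiple of $\delta$, so that $t^*=T$.

Add to $\omega_t$ an atom of mass $\sigma_0h_ce^{-\eps t}$ at $s=0$, and call the resulting measure $\tilde\omega_t$. Equations \eqref{eq:dep} and \eqref{eq:g} give, in the $C^1$ norm,
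\begin{equation}
Q(y,t)=\int G(y+D_s)^2\,d\tilde\omega_t(s)+O(\delta^2),\qquad D_s=z(t)-z(s).\label{eq:Qf}
\end{equation}
The argument leading to Eq.~\eqref{eq:h0} used only $(2/m)\dot A=-(A-1)^2+O(\delta)$ and $b=O(\eps\delta)$, which still hold. The total mass of $\tilde\omega_t$ is therefore $\tilde h(t)+O(\delta^{3/2})$, where
\[
\tilde h(t)=h_c\big[\sigma+(\sigma_0-\sigma)e^{-\eps t}\big],\qquad\tilde h(T_f)=h_c .
\]
By Eqs.~\eqref{eq:local} and \eqref{eq:Qf},
\[
\dot z/m=-\nu\int D_s\,e^{-3D_s^2/10}\,d\tilde\omega_t(s)+O(\delta^2).
\]
Suppose that $|z|$ first reaches $C_4\delta$ at a time $t\le\min(T,T_+)$, say with $z(t)>0$. Then every $D_s$ is nonnegative. The atom has mass at least $c\delta$, and $D_0=C_4\delta$. Thus $\dot z/m\le-cC_4\delta^2+C\delta^2<0$ for large $C_4$, which is impossible at a first hitting time. Hence $|z|\le C_4\delta$ up to time $\min(T,T_+)$.

It follows that $\ell(Q)=\mu\tilde h+O(\delta^{3/2})$ on this interval, and Lemma~\ref{lem:height} becomes
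\[
(2/m)\dot A=-(A-1)^2+2\mu\tilde h-\delta+O\big(\delta|A-1|+\delta^{3/2}+\delta e^{-ct}\big).
\]
For $t\le T_-$, the quantity $2\mu\tilde h-\delta$ exceeds a fixed positive multiple of $\delta$. On the curve $A=1+C_5\delta e^{-ct}$, we therefore have $\dot A\ge-C\delta e^{-ct}$ when $\delta$ is small, with $C$ independent of $C_5$. For large $C_5$, this exceeds the slope of the curve. Since $A_0>1+C_5\delta$ for small $\delta$, the height stays above the curve, and $T>T_-$.

If $T>T_+$, then $\dot A\le-c_\theta\delta$ on $[(1+\theta/2)T_f,T_+]$, with $c_\theta>0$. For small $\eps$ this contradicts $c\le A\le C$. Hence $T_-<T\le T_+$.\qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Cihak, H. L. and Z. P. Kilpatrick (2024). Multiscale motion and deformation of bumps in stochastic neural fields with dynamic connectivity. \emph{Multiscale Model. Simul.} 22, 178--203.

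Durrett, R. and L. C. G. Rogers (1992). Asymptotic behavior of Brownian polymers. \emph{Probab. Theory Related Fields} 92, 337--349.

Fung, C. C. A. and S. Amari (2015). Spontaneous motion on two-dimensional continuous attractors. \emph{Neural Comput.} 27, 507--547. arXiv:1502.00127.

Fung, C. C. A., K. Y. M. Wong, H. Mao, and S. Wu (2015). Fluctuation-response relation unifies dynamical behaviors in neural fields. \emph{Phys. Rev. E} 92, 022801. arXiv:1409.2114.

Fung, C. C. A., K. Y. M. Wong, H. Wang, and S. Wu (2010). Attractor dynamics with synaptic depression. \emph{Advances in Neural Information Processing Systems} 23. arXiv:1009.2290.

Fung, C. C. A., K. Y. M. Wong, H. Wang, and S. Wu (2012). Dynamical synapses enhance neural information processing: gracefulness, accuracy and mobility. \emph{Neural Comput.} 24, 1147--1185. arXiv:1104.0305.

Fung, C. C. A., K. Y. M. Wong, and S. Wu (2010). A moving bump in a continuous manifold: a comprehensive study of the tracking dynamics of continuous attractor neural networks. \emph{Neural Comput.} 22, 752--792. arXiv:0808.2341.

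Itskov, V., D. Hansel, and M. Tsodyks (2011). Short-term facilitation may stabilize parametric working memory trace. \emph{Front. Comput. Neurosci.} 5, 40.

Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

Kilpatrick, Z. P. (2016). Ghosts of bump attractors in stochastic neural fields: bottlenecks and extinction. \emph{Discrete Contin. Dyn. Syst. Ser. B} 21, 2211--2231.

Kilpatrick, Z. P. (2018). Synaptic mechanisms of interference in working memory. \emph{Sci. Rep.} 8, 7879.

Kilpatrick, Z. P. and P. C. Bressloff (2010). Stability of bumps in piecewise smooth neural fields with nonlinear adaptation. \emph{Physica D} 239, 1048--1060.

Mi, Y., L. Li, D. Wang, and S. Wu (2014). A synaptical story of persistent activity with graded lifetime in a neural system. \emph{Advances in Neural Information Processing Systems} 27.

Seeholzer, A., M. Deger, and W. Gerstner (2019). Stability of working memory in continuous attractor networks under the control of short-term plasticity. \emph{PLoS Comput. Biol.} 15, e1006928.

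Tsodyks, M., K. Pawelzik, and H. Markram (1998). Neural networks with dynamic synapses. \emph{Neural Comput.} 10, 821--835.

Wang, H., K. Lam, C. C. A. Fung, K. Y. M. Wong, and S. Wu (2015). A rich spectrum of neural field dynamics in the presence of short-term synaptic depression. \emph{Phys. Rev. E} 92, 032908. arXiv:1502.03662.

Weinstein, M. I. (1985). Modulational stability of ground states of nonlinear Schr\"odinger equations. \emph{SIAM J. Math. Anal.} 16, 472--491.

York, L. C. and M. C. W. van Rossum (2009). Recurrent networks with short term synaptic depression. \emph{J. Comput. Neurosci.} 27, 607--620.

\endgroup
\end{document}
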